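\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nA}[1]{\|#1\|_{\mathcal A}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{examplecont}{Example 1 Continued}

\title{\LARGE \bf A Dimension-Only Margin for Safety of Linear Systems\\ under State Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

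\begin{document}
\maketitle

\begin{abstract}
A safety filter built from a Control Barrier Function (CBF) can lose feasibility under very small state estimation errors, and the error that existing remedies tolerate depends on the plant. We prove that, for stabilizable continuous-time linear systems with $n$ states and $m\le n$ inputs, a margin depending only on these dimensions is always available. We assume that the safe set $\cS$ and the input set are origin-symmetric convex bodies and that $\cS$ is controlled invariant. If the estimation error stays in $\delta\cS$ and $cn\sqrt m\,\delta<1$, where $c$ is an absolute constant, then a recursively feasible dynamic controller keeps the system safe from every state in $(1-cn\sqrt m\,\delta)\cS$. For single-input systems, both the threshold of order $1/n$ and the loss of order $n\delta$ are optimal in the worst case, among all causal controllers. For $\delta\le 1/(80n^2)$ we also obtain a robustly feasible CBF with a memoryless controller, on a possibly much smaller set. Finally, we show that planar systems with one quadratic term admit no such margin.
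\end{abstract}

\section{INTRODUCTION}

Safety certificates are usually derived for a controller that knows the state, and then deployed on one that only has an estimate. Control Barrier Functions (CBFs) \cite{ames} are a case in point. The inputs they admit depend on the state, so two states that the estimator cannot tell apart may have no admissible input in common. A designer therefore needs to know how accurate the estimate must be, and how much of the safe set must be given up in return.

One line of work modifies the CBF inequality. Measurement-robust CBFs \cite{dean} tighten it using Lipschitz constants, and the robust CBFs of \cite{rcbf} preserve safety below a threshold set by the modulus of continuity of the controller. The duality-based filter of \cite{tan} imposes the inequality on all states consistent with the estimate, and leaves recursive feasibility open. Feasibility is guaranteed for sign-definite control gains in \cite{agrawal}, and in \cite{vanwijk} once a backup controller that withstands the estimation error is supplied. Nanayakkara, Ames and Tabuada \cite{source} obtain it for single-input systems at every uncertainty level, by passing to a subset on which the iterated derivatives $L_g^kh$ have prescribed signs. Their theorems do not cover a recursion that ends at an even order with a negative sign. This is what happens for a linear system and an ellipsoidal safe set.

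A second line of work treats constrained systems with noisy measurements through set-valued observers and output feedback invariant sets \cite{shamma,artstein,yang}, or through tubes and affine policies \cite{mayne,sadraddini}. These methods compute a tightening of the constraints for a given plant, and succeed if the tightened sets turn out to be non-empty.

In all of these results the tolerable error depends on the problem data. They leave open whether safety can be arbitrarily fragile, that is, whether a plant that can be kept safe with exact information may need an arbitrarily accurate estimate as its instabilities, time scales or input limits become extreme. To our knowledge, no bound that is uniform over plants was known, even for linear systems.

In this paper we answer this question. For stabilizable continuous-time linear systems with a symmetric convex controlled invariant set and a symmetric convex input set, a relative error of order $1/(n\sqrt m)$ is always tolerable, and the set shrinks linearly with the error (Theorem~\ref{thm:track} and Corollary~\ref{cor:safe}). No Lipschitz constant, contraction rate or condition number enters. For one input, the setting of \cite{source}, a matching worst-case bound shows that the threshold has order exactly $1/n$ (Theorem~\ref{thm:lower}). At errors of order $1/n^2$, a subset with a robustly feasible CBF, as sought in \cite{source}, always exists (Theorem~\ref{thm:static}). For nonlinear systems safety can be arbitrarily fragile, already in the plane (Theorem~\ref{thm:nonlinear}).

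Our controller has the tube structure of \cite{mayne}; the new part is the universal bound on the width of the tube. The proof uses the description of feedback by projections \cite{dgs}, the link between optimal regulators and normalized coprime factors \cite{meyer}, and Hankel operator bounds on peak gains \cite{boyd,glover}. These tools lead to a width of order $n^2$. To reach order $n$ we construct an analytic partition of unity adapted to the poles of the regulated system, in the spirit of Bourgain's decomposition lemma \cite{bourgain}.

\section{PRELIMINARIES}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\op{\cdot}$ for the spectral norm. A \emph{symmetric body} is a compact convex set $\cS=-\cS$ with non-empty interior, and $\|\cdot\|_\cS$ is the norm with unit ball $\cS$. Signals are measurable and locally bounded. All proofs are in the Appendix.

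Except in Section~\ref{sec:nonlinear}, we consider the system:
\begin{equation}
\dot x=Ax+Bu,\label{eq:sys}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $1\le m\le n$. A \emph{trajectory} is a pair of signals $(x,u)$ solving \eqref{eq:sys} on $[0,\infty)$.

\subsection{CBF Background}

Let $\cS\subset\R^n$ be the safe set and $\cU\subset\R^m$ the input set. The set $\cS$ is \emph{controlled invariant} if each of its points is the initial state of a trajectory that stays in $\cS\times\cU$.

\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable, $\cS$ and $\cU$ are symmetric bodies, and $\cS$ is controlled invariant.
\end{assumption}

Let $\dot h(x,u)$ denote the derivative of a $C^1$ function $h$ along the dynamics. We call $h$ a CBF for the set $\{h\ge0\}$ if, for some class $\mathcal K$ function $\alpha$:
\begin{equation}
h(x)\ge0\implies\max_{u\in\cU}\dot h(x,u)+\alpha(h(x))>0 .\label{eq:cbf}
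\end{equation}
A CBF certifies controlled invariance \cite{ames}. Assumption~\ref{as} is weaker, since it needs neither smoothness nor a strict inequality. Our bounds do not depend on $\cU$. They therefore also cover a symmetric body $\cS$ that has a CBF with unconstrained inputs, because by compactness \eqref{eq:cbf} then holds for a large enough ball $\cU$.

\subsection{Measurement Uncertainty}

We measure the estimation error relative to the safe set, which makes its size independent of coordinates and units. An estimate $\hat x$ is \emph{$\delta$-consistent} on $[0,T]$ if:
\begin{equation*}
\|\hat x(t)-x(t)\|_\cS\le\delta,\qquad\forall t\in[0,T].
\end{equation*}
This includes every state uncertainty map of \cite{source} whose values lie in $\hat x+\delta\cS$. The error is otherwise arbitrary.

\begin{definition}\label{def:safe}
A \emph{controller} is a map from estimate signals to input signals such that $\hat x|_{[0,T]}$ determines $u|_{[0,T]}$ for every $T$. It is \emph{$\delta$-safe from} $\cX_0\subseteq\cS$ if $(x,u)$ stays in $\cS\times\cU$ on $[0,T]$ whenever $x(0)\in\cX_0$ and $\hat x$ is $\delta$-consistent on $[0,T]$.
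\end{definition}

Controllers may thus be nonlinear, time-varying and of unlimited memory. The filters of \cite{tan,source} are memoryless, and select an input from sets of the form:
\begin{equation}
\begin{split}
\hat K_h(\hat x)=\{u\in\cU:{}&\dot h(x,u)+\alpha(h(x))\ge0\text{ for all}\\
&x\in\hat x+\delta\cS\text{ with }h(x)\ge0\}.
\end{split}\label{eq:Khat}
\end{equation}
For the CBF that one starts with, no level $\delta>0$ is small enough to make these sets non-empty for all plants.

\begin{example}
Let $h(x)=1-|x|^2$, $\cU=[-3,3]$, $\varepsilon>0$, and:
\begin{equation}
\dot x_1=x_1+u,\qquad\dot x_2=-\varepsilon x_2 .\label{eq:ex}
\end{equation}
The input $u=-3x_1$ gives $\dot h=4x_1^2+2\varepsilon x_2^2$, so $h$ is a CBF for the unit disc. For $\delta\le1$, the estimate $\hat x=(0,\sqrt{1-\delta^2})$ is consistent with both boundary points $(\pm\delta,\sqrt{1-\delta^2})$. Whatever the input, the two values of $\dot h$ sum to $4\varepsilon(1-\delta^2)-4\delta^2$. Hence $\hat K_h(\hat x)=\emptyset$ as soon as $\varepsilon\le\delta^2$.
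\end{example}

\section{A UNIVERSAL MARGIN FOR LINEAR SYSTEMS}

The fragility in Example 1 comes from the certificate. To avoid it, we enforce safety on a copy of the plant inside the controller, whose state is known exactly, and make the plant follow the copy:
\begin{equation}
\begin{aligned}
\dot z&=Az+Bv,\qquad z(0)=\hat x(0),\\
u&=v+\Psi(\hat x-z).
\end{aligned}\label{eq:ctrl}
\end{equation}
Here $\Psi$ is a proper, finite-dimensional, linear time-invariant compensator, started at rest.

\subsection{General Results}

\begin{theorem}\label{thm:track}
There is an absolute constant $c_0$ with the following property. Under Assumption~\ref{as}, and with $\gamma=c_0n\sqrt m$, there is a compensator $\Psi$ such that \eqref{eq:sys} and \eqref{eq:ctrl} satisfy:
\begin{equation*}
x(t)-z(t)\in\gamma\delta\,\cS,\qquad u(t)-v(t)\in\gamma\delta\,\cU,
\end{equation*}
for every signal $v$ and every $\delta>0$, provided that $\hat x$ is $\delta$-consistent on $[0,t]$.
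\end{theorem}

The compensator depends on $A$, $B$, $\cS$ and $\cU$, but not on $\delta$. The factor $\gamma$ depends on none of them.

\begin{corollary}\label{cor:safe}
Let Assumption~\ref{as} hold, let $\delta<1/(\gamma+1)$, and put $r=1-\gamma\delta$. Whenever $z(0)\in r\cS$, the input $v$ can be chosen to keep $(z,v)$ in $r\cS\times r\cU$ for all time. With any such choice, \eqref{eq:ctrl} is $\delta$-safe from:
\begin{equation*}
\cX_0=\big(1-(\gamma+1)\delta\big)\cS .
\end{equation*}
\end{corollary}

In particular, if $h$ is a CBF for $\cS$, then the constraints:
\begin{equation*}
v\in r\cU,\qquad \dot h(z/r,v/r)+\alpha(h(z/r))\ge0,
\end{equation*}
are feasible at every $z\in r\cS$. A safety filter $k$ designed for exact measurements can be reused as $v=rk(z/r)$, and estimation errors never make it infeasible.

\begin{remark}
Symmetry can be traded for a constant. Suppose $\cS$ and $\cU$ satisfy Assumption~\ref{as} except for symmetry, with $-\cS\subseteq\sigma\cS$ and $-\cU\subseteq\sigma\cU$. The difference bodies $\cS-\cS$ and $\cU-\cU$ satisfy Assumption~\ref{as}. For errors in $\delta(\cS-\cS)$, Theorem~\ref{thm:track} then gives a tube contained in $(1+\sigma)\gamma\delta\,(\cS\times\cU)$.
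\end{remark}

\begin{remark}
The plant drops out of the bound for the following reason. The gain of a linear quadratic regulator, applied to a state, equals an integral of the regulated impulse response against \emph{any} bounded trajectory from that state. Controlled invariance supplies such a trajectory for every possible estimation error. The normalized impulse response has integral $O(n)$, whatever its time scales. This factor is paid twice, once to read the error and once to act on it. Lemma~\ref{lem:partition} splits the loop into channels that each have a single time scale, so that the product of two sums becomes a sum of products.
\end{remark}

\subsection{Optimality}

No controller can avoid the factor $n$. Consider:
\begin{equation}
\dot x_j=\lambda_j(x_j+u),\quad\lambda_j=100^j,\quad j=1,\dots,n,\label{eq:hard}
\end{equation}
with $\cU=[-1,1]$, and let $\cS$ consist of all $x$ of the form:
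\begin{equation}
x_j=-\int_0^\infty\lambda_je^{-\lambda_jt}u(t)\,dt,\qquad u(t)\in\cU .\label{eq:hardS}
\end{equation}

\begin{theorem}\label{thm:lower}
The problem \eqref{eq:hard}--\eqref{eq:hardS} satisfies Assumption~\ref{as}. Suppose that some controller for it is $\delta$-safe from $\cX_0$.
\begin{enumerate}
\item If $\cX_0$ has non-empty interior, then $\delta\le2/n$.
\item If $\cX_0\supseteq r\cS$ with $r>0$, then $r\le1-(n/2-1)\delta$.
\end{enumerate}
Both conclusions persist if the controller may use any larger compact input set.
\end{theorem}

Each mode must overshoot to correct an error hidden in the slower mode before it, and the $n$ overshoots add up.

Define the \emph{margin} of a problem as the supremum of the $\delta$ for which some controller is $\delta$-safe from a neighbourhood of the origin. Let $\delta^*(n,m)$ be the infimum of the margins of all problems of these dimensions that satisfy Assumption~\ref{as}.

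\begin{corollary}\label{cor:sharp}
For all $1\le m\le n$:
\begin{equation*}
\frac1{c_0n\sqrt m+1}\le\delta^*(n,m)\le\frac2n .
\end{equation*}
In particular, $\delta^*(n,m)$ has order $1/n$ for each fixed $m$.
\end{corollary}

\subsection{Memoryless Controllers}

The controller \eqref{eq:ctrl} has memory. A dimension-only margin also exists within the framework of \cite{source}, with an explicit constant but with a smaller margin and a smaller guaranteed set.

\begin{theorem}\label{thm:static}
Let Assumption~\ref{as} hold and put $\delta_0=1/(80n^2)$. There are a matrix $K$ and a CBF $h_\cC$ for a convex set $\cC$, with $\delta_0\cS\subseteq\cC\subseteq\cS$, such that:
\begin{equation*}
-K\hat x\in\hat K_{h_\cC}(\hat x),\qquad\forall\hat x\in\cC+\delta\cS,
\end{equation*}
for every $\delta\le\delta_0$ and every class $\mathcal K$ function $\alpha$.
\end{theorem}

Thus a filter that imposes \eqref{eq:Khat} with $h_\cC$ is feasible at every estimate that is consistent with a state in $\cC$.

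\section{NONLINEAR SYSTEMS}\label{sec:nonlinear}

\begin{examplecont}
By Corollary~\ref{cor:safe}, the margin of \eqref{eq:ex} is bounded below uniformly in $\varepsilon$. We now add one quadratic term, keeping $h$, the disc $\cS$ and the set $\cU$:
\begin{equation}
\dot x_1=x_1+u,\qquad\dot x_2=x_1^2-\varepsilon x_2 .\label{eq:nl}
\end{equation}
The input $u=-3x_1$ gives $\dot h\ge2x_1^2+2\varepsilon x_2^2$ on $\cS$. So $h$ is still a CBF, and with exact measurements the origin can be safely and exponentially stabilized from all of $\cS$. Definition~\ref{def:safe} applies to \eqref{eq:nl} without change.
\end{examplecont}

\begin{theorem}\label{thm:nonlinear}
If $0<\delta\le1$ and $0<\varepsilon\le\delta^2/500$, then no controller for \eqref{eq:nl} is $\delta$-safe from a set with non-empty interior.
\end{theorem}

System \eqref{eq:nl} has a constant input field $g$ and a polynomial CBF with $L_g^2h=-2$. It therefore lies in the case left uncovered by \cite{source}. Theorem~\ref{thm:nonlinear} shows that no other construction can cover that case in general, even for one fixed small uncertainty level.

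\section{CONCLUSION}

For linear systems satisfying Assumption~\ref{as}, the estimation accuracy needed for safety can be specified before the plant is known. With one input, a relative accuracy of order $1/n$ always suffices and is sometimes necessary. Several points are not settled here. For many inputs our bounds differ by a factor $\sqrt m$. Our proof gives a large value of $c_0$ and does not bound the order of $\Psi$. For memoryless controllers, the optimal margin lies between the orders $1/n^2$ and $1/n$.

\section*{APPENDIX}

\subsection{Supporting Lemmas}

The symbol $\lesssim$ denotes inequality up to an absolute constant. We use transfer matrices of the form:
\begin{equation*}
F(s)=F_\infty+\int_\R\check F(t)e^{-st}dt,\qquad s\in\ii\R,
\end{equation*}
for which $\nA F:=|F_\infty|+\int_\R|\check F|\,dt$ is finite. They act on signals by convolution, and signals on $[0,\infty)$ are extended by zero. We call $F$ \emph{stable} if $\check F(t)=0$ for $t<0$. We put $F^\sim(s)=F(-s)^\top$, and $\|F\|_2$ is the $L^2$ norm of $\omega\mapsto F(\ii\omega)$.

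The first lemma is a form of the bounds in \cite{boyd,glover}.

\begin{lemma}\label{lem:hankel}
Suppose $\op{F(\ii\omega)}\le1$ for all $\omega$, and $\check F(t)=C_1e^{Xt}C_2$ for $t>0$, with $X\in\R^{n\times n}$ Hurwitz. Then $\int_0^\infty|\check F|\,dt\le2n$.
\end{lemma}
\begin{proof}
The operator on $L^2(0,\infty)$ with kernel $\check F(t+t')$ has rank at most $n$. It has norm at most one, since it maps past inputs of $F$ to future outputs. Hence $\check F(t+t')=\sum_{j\le n}\sigma_ja_j(t)b_j(t')^\top$ with $0\le\sigma_j\le1$ and continuous $a_j,b_j$ of unit $L^2$ norm. Set $t'=t$ and integrate.
\end{proof}

The next lemma is the main technical step.

\begin{lemma}\label{lem:partition}
Let $X\in\R^{n\times n}$ be Hurwitz and $\Lambda=-X^\top$. Let $\Theta(s)=C_0+C_1(sI-X)^{-1}C_2$ be real, with $m$ columns and $\op{\Theta(\ii\omega)}\le1$ for all $\omega$. There are stable scalar functions $f_\tau$, possibly with complex kernels, and numbers $N_\tau$, for $\tau>0$, such that $(f_\tau)_\infty=0$ and:
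\begin{equation}
\int_0^\infty f_\tau(\Lambda)^2\frac{d\tau}\tau=I,\qquad\int_0^\infty N_\tau\frac{d\tau}\tau\lesssim n,\label{eq:part1}
\end{equation}
and, for every unit vector $a\in\mathbb C^m$:
\begin{equation}
\nA{f_\tau}^2+\nA{f_\tau a^\top\Theta^\sim}^2+\tfrac1m\nA{f_\tau\Theta}^2\lesssim N_\tau .\label{eq:part2}
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Lambda$, with multiplicity, and put:
\begin{equation*}
b(s)=\prod_j\frac{s-\lambda_j}{s+\bar\lambda_j},\qquad\eta(\omega)=\sum_j\frac{2\re\lambda_j}{|\ii\omega+\bar\lambda_j|^2}.
\end{equation*}
Let $\mathcal H^2$ be the Hardy space of the right half-plane. Its subspace $\cR=\mathcal H^2\ominus b\mathcal H^2$ consists of the strictly proper rational functions with denominator $\prod_j(s+\bar\lambda_j)=\det(sI-X)$. Let $M$ be the centered Hardy--Littlewood maximal operator. It is bounded on $L^2(\R)$, and $Mw$ dominates the convolution of $w$ with any even probability density that decreases on $[0,\infty)$; see \cite{garnett}.

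Since $\int\eta=2\pi n$, some $n-1$ points cut $\R$ into intervals on which $\eta$ has integral $2\pi$. Let $\Omega$ consist of these points and the imaginary parts of the $\lambda_j$. Call the components of $\R\setminus\Omega$ \emph{gaps}; there are at most $2n$. Let $d(\omega)$ be the distance from $\omega$ to $\Omega$, and let $\ell(\omega)\in(0,\infty]$ be the length of the gap containing $\omega$. Then $\|\ell^{-1/2}\|_2^2\le2n$.

\emph{Step 1: derivative bounds.} We claim that, for $\omega\notin\Omega$ and $\psi\in\cR$:
\begin{equation}
\op{\Theta'(\ii\omega)}\lesssim1/d(\omega),\qquad\|d\,\psi'\|_2\lesssim\|\psi\|_2 .\label{eq:bern}
\end{equation}
Let $D_\omega$ be the disc with center $\ii\omega$ and radius $d(\omega)/2$. As $|\ii\omega+\bar\lambda_j|\ge d(\omega)$, the ratio $|s+\bar\lambda_j|/|\ii\omega+\bar\lambda_j|$ lies in $[\frac12,\frac32]$ on $D_\omega$. Integrating $\eta$ over the vertical diameter, which lies in one gap, gives $\frac49\eta(\omega)d(\omega)\le2\pi$. Therefore, on $D_\omega$:
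\begin{equation*}
|b(s)|^2=\prod_j\Big(1-\frac{4\re\lambda_j\re s}{|s+\bar\lambda_j|^2}\Big)\le e^{4\eta(\omega)d(\omega)}\lesssim1 .
\end{equation*}
By the maximum principle, $\op\Theta\le1$ in the right half-plane and $\op{\Theta/b}\le1$ in the left half-plane. So $\op\Theta\lesssim1$ on $D_\omega$, and Cauchy's estimate gives the first bound.

Likewise, $\psi$ and $\psi/b$ are the Poisson integrals of their boundary values in the right and left half-planes. Hence $|\psi(y+\ii\nu)|\lesssim M\psi(\nu)$ for $y+\ii\nu\in D_\omega$, where $M$ acts on the boundary values. Cauchy's estimate bounds $d(\omega)|\psi'(\ii\omega)|$ by a constant times the mean of $|\psi|$ over $D_\omega$. This mean is $\lesssim MM\psi(\omega)$, which gives the second bound.

\emph{Step 2: a bound for rational functions.} For $\psi\in\cR$:
\begin{equation}
\int_0^\infty\!\!\int_\R|\psi'(y+\ii\nu)|\,y^{-1/2}\,d\nu\,dy\lesssim\sqrt n\,\|\psi\|_2 .\label{eq:pek}
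\end{equation}
This is an inequality of Pekarskii's type \cite{pekarskii}, and we include a proof. The kernel $(tt')^{-1/4}\check\psi(t+t')$ on $(0,\infty)^2$ has rank at most $n$. Its squared Hilbert--Schmidt norm is $\pi\int|\check\psi|^2$. It therefore equals $\sum_j\sigma_ja_j(t)b_j(t')$, with $a_j,b_j$ of unit $L^2$ norm and $\sum_j\sigma_j\lesssim\sqrt n\|\psi\|_2$. Let $A_j,B_j$ be the Laplace transforms of $t^{1/4}a_j$ and $t^{1/4}b_j$. Then:
\begin{equation*}
-\psi'(s)=\iint\check\psi(t+t')e^{-s(t+t')}dt\,dt'=\sum_j\sigma_jA_jB_j .
\end{equation*}
By Plancherel's theorem, the integrals of $|A_j|^2$ and $|B_j|^2$ against $y^{-1/2}d\nu\,dy$ both equal $2\pi\sqrt{\pi/2}$. The Cauchy--Schwarz inequality gives \eqref{eq:pek}.

\emph{Step 3: a weight.} For a bounded gap $I$, and for any interval $I'$ contained in a gap:
\begin{equation}
\int_Id^{-1/2}=2\sqrt2\int_I\ell^{-1/2},\qquad\int_{I'}d^{-1/2}\lesssim|I'|^{1/2}.\label{eq:gaps}
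\end{equation}
An interval centered at $\omega$ consists of whole gaps and at most two partial gaps. We use \eqref{eq:gaps} when its radius exceeds $d(\omega)/2$, and the bound $d\ge d(\omega)/2$ otherwise. This gives $M(d^{-1/2})\lesssim d^{-1/2}+M(\ell^{-1/2})$. Following Rubio de Francia \cite{rubio}, let $\kappa$ be the $L^2$ norm of $M$ and define:
\begin{equation*}
w_0=\sum_{k\ge1}(2\kappa)^{-k}M^k(\ell^{-1/2}),\qquad w=d^{-1/2}+w_0 .
\end{equation*}
Then $\|w_0\|_2\le\sqrt{2n}$. Both $Mw_0$ and $M(\ell^{-1/2})$ are at most $2\kappa w_0$, so $Mw\lesssim w$.

\emph{Step 4: an analytic majorant.} Put $s_\nu=d(\nu)+\ii\nu$ and:
\begin{equation*}
H(s)=\int_\R\frac{w(\nu)}{s+\bar s_\nu}\,d\nu .
\end{equation*}
The integral converges absolutely and is analytic near every $s\notin\ii\Omega$ with $\re s\ge0$. At such points $\re H>0$. We claim that on the imaginary axis:
\begin{equation}
1/d\lesssim|H|^2,\qquad|H'|\lesssim|H|/d .\label{eq:H}
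\end{equation}
Let $\bar w$ be the mean of $w$ over $I=\{\nu:|\nu-\omega|\le d(\omega)/2\}$. Keeping only $I$ in the integral gives $\re H(\ii\omega)\gtrsim\bar w\gtrsim d(\omega)^{-1/2}$. Since $d$ is $1$-Lipschitz, $|\ii\omega+\bar s_\nu|\gtrsim d(\omega)+|\nu-\omega'|$ for all $\nu\in\R$ and $\omega'\in I$. Hence:
\begin{equation*}
|H'(\ii\omega)|\lesssim\frac{Mw(\omega')}{d(\omega)}\lesssim\frac{w(\omega')}{d(\omega)} .
\end{equation*}
Averaging over $\omega'\in I$ proves \eqref{eq:H}.

\emph{Step 5: interpolating $H$.} We find $\phi\in\cR$ with:
\begin{equation}
\phi(\Lambda)=H(\Lambda),\qquad\|\phi\|_2\lesssim\sqrt n .\label{eq:phi}
\end{equation}
Let $k_\nu$ be the orthogonal projection of $1/(s+\bar s_\nu)$ onto $\cR$, so that $\langle\psi,k_\nu\rangle=2\pi\psi(s_\nu)$ for $\psi\in\cR$. As $\cR$ is finite-dimensional, $\|k_\nu\|_2=O(1/(1+|\nu|))$, and $\phi=\int w(\nu)k_\nu\,d\nu$ is well defined. The projection changes $1/(s+\bar s_\nu)$ by a multiple of $b$, and $b(\Lambda)=0$. Thus $\phi(\Lambda)=H(\Lambda)$. For the norm bound it suffices to show that:
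\begin{equation*}
\Big|\int w(\nu)\psi(s_\nu)\,d\nu\Big|\lesssim\sqrt n\,\|\psi\|_2,\qquad\forall\psi\in\cR .
\end{equation*}

The contribution of $w_0$ is at most $\|w_0\|_2\|M\psi\|_2$. In the contribution of $d^{-1/2}$ we may replace $\psi(s_\nu)$ by $\psi(\ii\nu)$, by \eqref{eq:pek} and:
\begin{equation*}
\frac{|\psi(s_\nu)-\psi(\ii\nu)|}{d(\nu)^{1/2}}\le\int_0^{d(\nu)}|\psi'(y+\ii\nu)|\,y^{-1/2}dy .
\end{equation*}
Now write $d^{-1/2}=2\sqrt2\,\ell^{-1/2}+\rho$. The first term contributes $\lesssim\sqrt n\|\psi\|_2$ by Cauchy--Schwarz. By \eqref{eq:gaps}, $\rho$ has mean zero on each bounded gap, and its primitive is $\frac12$-H\"older with an absolute constant. Integration by parts then gives $|\pi_y*\rho|\lesssim y^{-1/2}$, where $\pi_y$ is the Poisson kernel. We have $\psi(\ii\nu)=-2\int_0^\infty\psi'(2y+\ii\nu)\,dy$ and $\psi'(2y+\ii\,\cdot)=\pi_y*\psi'(y+\ii\,\cdot)$. Consequently:
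\begin{equation*}
\int\rho(\nu)\psi(\ii\nu)\,d\nu=-2\int_0^\infty\!\!\int(\pi_y*\rho)(\nu)\,\psi'(y+\ii\nu)\,d\nu\,dy,
\end{equation*}
where the exchanges of integrals are justified by $\psi'(s)=O((1+|s|)^{-2})$. Another use of \eqref{eq:pek} completes the proof of \eqref{eq:phi}.

\emph{Step 6: the partition.} Define:
\begin{equation*}
q(z)=\frac{\sqrt{70}\,z^2}{(1+z)^4},\qquad f_\tau=\frac\phi H\,q\Big(\frac H{\sqrt\tau}\Big).
\end{equation*}
The identity $\int_0^\infty q(z/\sqrt\tau)^2d\tau/\tau=1$ is a beta integral for $z>0$, and extends analytically to $\re z>0$. Thus $\int f_\tau^2\,d\tau/\tau=(\phi/H)^2$ locally uniformly in the right half-plane. With \eqref{eq:phi}, this gives the first part of \eqref{eq:part1}.

Since $q(z)/z$ is bounded for $\re z\ge0$, we have $f_\tau\in\mathcal H^2$. In the same half-plane, $|q(z)|+|zq'(z)|\lesssim\min(|z|,1/|z|)^2$. On the imaginary axis put:
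\begin{equation*}
\Phi=|\phi|+d\,|\phi'|,\qquad\chi_\tau=\min\big(|H|^2/\tau,\ \tau/|H|^2\big).
\end{equation*}
By \eqref{eq:H}:
\begin{equation*}
|f_\tau|\lesssim\Phi\chi_\tau/|H|,\qquad|f_\tau'|+|f_\tau|/d\lesssim\Phi\chi_\tau|H| .
\end{equation*}
It follows that:
\begin{equation*}
N_\tau:=\tau\|f_\tau\|_2^2+\frac1\tau\Big\||f_\tau'|+\frac{|f_\tau|}d\Big\|_2^2\lesssim\int\Phi^2\chi_\tau\,d\omega .
\end{equation*}
Now $\int\chi_\tau\,d\tau/\tau=2$, and $\|\Phi\|_2^2\lesssim n$ by \eqref{eq:bern} and \eqref{eq:phi}. This gives the second part of \eqref{eq:part1}.

Finally, $f_\tau(\ii\omega)$ is smooth off $\Omega$ and tends to zero at $\Omega$, so it lies in the Sobolev space $W^{1,2}(\R)$. For any matrix function $F$ in that space, Cauchy--Schwarz with the weight $\tau+t^2/\tau$ and Plancherel's theorem give:
\begin{equation*}
\nA F^2\lesssim\tau\|F\|_2^2+\tau^{-1}\|F'\|_2^2 .
\end{equation*}
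Apply this to $f_\tau$, $f_\tau a^\top\Theta^\sim$ and $f_\tau\Theta$. The bound \eqref{eq:bern}, the identity $\Theta^\sim(\ii\omega)=\Theta(\ii\omega)^*$, and the inequality $|\cdot|\le\sqrt m\op\cdot$ yield \eqref{eq:part2}.
\end{proof}

We now fix the notation for the upper bounds, under Assumption~\ref{as}. For $\zeta=(x,u)$ let $\|\zeta\|=\max(\|x\|_\cS,\|u\|_\cU)$. Choose vectors $p_1,\dots,p_L\in\R^{n+m}$, each having only state components or only input components, such that:
\begin{equation*}
\max_k|p_k^\top\zeta|\le\|\zeta\|\le2\max_k|p_k^\top\zeta| .
\end{equation*}
For a square transfer matrix $\Pi$ of size $n+m$, let $\|\Pi\|$ and $J_k(\Pi)$ be the suprema of $\|(\Pi\zeta)(0)\|$ and $|p_k^\top(\Pi\zeta)(0)|$ over real signals on $\R$ with $\|\zeta(t)\|\le1$. We use $\|\Pi\|$ only for real $\Pi$. Each $J_k$ is a seminorm, and $\|\Pi\|\le2\max_kJ_k(\Pi)$.

For a probability vector $\mu$ with positive entries, put:
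\begin{equation*}
W=\sum_k\mu_kp_kp_k^\top=\operatorname{diag}(Q,R)\succ0 .
\end{equation*}
Then, for every vector $\zeta$ and every transfer matrix $F$ with $n+m$ rows:
\begin{equation}
|W^{1/2}\zeta|\le\|\zeta\|,\qquad\sum_k\mu_k\nA{p_k^\top F}\le\nA{W^{1/2}F}.\label{eq:avg}
\end{equation}
The second bound is Cauchy--Schwarz in $k$ at each time.

Let $P\succ0$ be the stabilizing solution of:
\begin{equation*}
A^\top P+PA-PBR^{-1}B^\top P+Q=0 .
\end{equation*}
Put $K=R^{-1}B^\top P$, $A_K=A-BK$, $\Lambda=-A_K^\top$, $\beta=R^{-1/2}B^\top$, $E=(I\ \ 0)$, and:
\begin{gather*}
C=\begin{pmatrix}I\\-K\end{pmatrix},\qquad D=\begin{pmatrix}0\\R^{-1/2}\end{pmatrix},\\
G=D+C(sI-A_K)^{-1}\beta^\top,\qquad\Theta=W^{1/2}G,\\
F_0=R^{1/2}(K\ \ I)=D^\top W+\beta PE,\\
Y=PE-(\Lambda-sI)^{-1}C^\top W .
\end{gather*}
Direct substitution shows that $F_0G=I$. The outputs of $G$ are trajectories with zero initial state, and each such trajectory satisfies $\zeta=GF_0\zeta$.

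\begin{lemma}\label{lem:lq}
Every bounded trajectory $\xi=(x,u)$ satisfies:
\begin{equation}
Px(0)=\int_0^\infty e^{-\Lambda t}C^\top W\xi(t)\,dt .\label{eq:key}
\end{equation}
Moreover, $YG=0$, $G^\sim W=F_0-\beta Y$, and $\Theta^\sim\Theta=I$.
\end{lemma}
\begin{proof}
The Riccati equation reads $A_K^\top P+PA=-Q$. Hence the derivative of $e^{-\Lambda t}Px(t)$ is:
\begin{equation*}
e^{-\Lambda t}(-Qx+K^\top Ru)=-e^{-\Lambda t}C^\top W\xi,
\end{equation*}
and integration gives \eqref{eq:key}. Applying \eqref{eq:key} to the complex trajectories $G(\ii\omega)ae^{\ii\omega t}$ gives $YG=0$. The second identity follows from $G^\sim=D^\top+\beta(\Lambda-sI)^{-1}C^\top$. Multiplying it by $G$ gives the third.
\end{proof}

Let $\cP$ be the set of real stable $\Pi$ that map every signal on $[0,\infty)$ to a trajectory with zero initial state, and fix every such trajectory. This set is convex and does not depend on $\mu$. For each $\mu$, it consists exactly of the products $GF$ with $F$ real, stable and $FG=I$. Indeed, such a product belongs to $\cP$, and conversely one can take $F=F_0\Pi$.

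\begin{lemma}\label{lem:loop}
Let $F=(F_x\ \ F_u)$ be real, rational and stable, with $FG=I$. Then $\Psi=-F_u^{-1}F_x$ is proper. Let $\zeta=(x,u)$ be a trajectory with $u=\Psi(x+e)$, $\|x(0)\|_\cS\le\delta$, and $\|e\|_\cS\le\delta$ on $[0,T]$. Then $\|\zeta\|\le(1+2\|GF\|)\delta$ on $[0,T]$.
\end{lemma}
\begin{proof}
Evaluating $FG=I$ at infinity gives $F_u(\infty)=R^{1/2}$, so $\Psi$ is proper. With $\Pi=GF$, the control law implies $\Pi(\zeta+(e,0))=0$. By controlled invariance and scaling, there is a trajectory $\xi$ from $x(0)$ with $\|\xi(t)\|\le\delta$ for all $t$. The trajectory $\zeta-\xi$ has zero initial state, so it is fixed by $\Pi$. Therefore:
\begin{equation*}
\zeta=\xi+\Pi(\zeta-\xi)=\xi-\Pi\big(\xi+(e,0)\big).
\end{equation*}
The bound follows because $\Pi$ is causal.
\end{proof}

For the lower bounds we use \emph{sampled} estimates, which are constant on each interval $[t_k,t_{k+1})$, where $t_k=k\Delta$. We will specify $\hat x(t_k)$ in terms of $x(0)$ and the input on $[0,t_k)$. By causality this defines a unique run for any controller.

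\begin{lemma}\label{lem:sample}
For \eqref{eq:sys} or \eqref{eq:nl}, with a compact input set, let a controller be $\delta$-safe from $\cX_0$. There is $\Delta>0$ with the following property. Suppose $x(0)\in\cX_0$, and a sampled estimate has error at most $7\delta/8$ at each $t_k$ for which $x([0,t_k])\subseteq\cS$. Then $x(t)\in\cS$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $V$ bound $\|\dot x\|_\cS$ over safe states and admissible inputs, and take $V\Delta<\delta/8$. Suppose the estimate is $\delta$-consistent before $t_k$. Then $x([0,t_k])\subseteq\cS$, so the error at $t_k$ is at most $7\delta/8$. The error is continuous on $[t_k,t_{k+1})$. Until it first reaches $\delta$, the run is safe and the error changes at a rate of at most $V$. So it does not reach $\delta$ on this interval. Induction on $k$ finishes the proof.
\end{proof}

\subsection{Proofs of Main Theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:track}:}
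We first show that for every positive probability vector $\mu$ there is $\Pi\in\cP$ with:
\begin{equation}
\sum_k\mu_kJ_k(\Pi)\lesssim n\sqrt m .\label{eq:goal}
\end{equation}
Apply Lemma~\ref{lem:partition} to $\Theta$, with $X=A_K$, and define:
\begin{equation*}
Z(s)=\int_0^\infty f_\tau(s)\,\beta f_\tau(\Lambda)\frac{d\tau}\tau,\qquad F=G^\sim W+ZY .
\end{equation*}
Since $f_\tau(\Lambda)=\int_0^\infty\check f_\tau(t)e^{-\Lambda t}dt$, the integral defining $Z$ converges in $\nA\cdot$, and $Z$ is stable. Lemma~\ref{lem:lq} gives $FG=I$ and $F=F_0+(Z-\beta)Y$.

To see that $F$ is stable, use \eqref{eq:part1} to write:
\begin{equation*}
Z-\beta=\int_0^\infty\beta f_\tau(\Lambda)\big(f_\tau(s)I-f_\tau(\Lambda)\big)\frac{d\tau}\tau .
\end{equation*}
The function $(f_\tau(s)I-f_\tau(\Lambda))(\Lambda-sI)^{-1}$ is stable, since it is the transform of:
\begin{equation*}
t\mapsto\int_t^\infty\check f_\tau(t')e^{-\Lambda(t'-t)}dt',\qquad t\ge0 .
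\end{equation*}
Hence $(Z-\beta)Y$ and $F$ are stable. We now estimate the two terms of:
\begin{equation}
GF=GG^\sim W+\int_0^\infty(f_\tau G)\big(\beta f_\tau(\Lambda)Y\big)\frac{d\tau}\tau .\label{eq:split}
\end{equation}

The first term is $W^{-1/2}\Theta\Theta^\sim W^{1/2}$. On the imaginary axis $\Theta\Theta^\sim$ is an orthogonal projection of rank $m$. Its kernel has the form $C_1e^{A_Kt}C_2$ for $t>0$, and its value at $-t$ is the transpose of its value at $t$. By \eqref{eq:avg} and Lemma~\ref{lem:hankel}:
\begin{equation*}
\sum_k\mu_kJ_k(GG^\sim W)\le\nA{\Theta\Theta^\sim}\le\sqrt m+4n .
\end{equation*}

For the second term, let $\|\zeta(t)\|\le1$ for all $t$, and fix a time $t_0$. By controlled invariance there is a trajectory $\xi$ from the state $E\zeta(t_0)$ with $\|\xi(t)\|\le1$. By \eqref{eq:key}:
\begin{equation*}
(Y\zeta)(t_0)=\int_0^\infty e^{-\Lambda t}C^\top W\big(\xi(t)-\zeta(t_0+t)\big)dt .
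\end{equation*}
For $t>0$ we have:
\begin{equation*}
\beta f_\tau(\Lambda)e^{-\Lambda t}C^\top W^{1/2}=\int_0^\infty\check f_\tau(t')\check\Theta(t+t')^\top dt',
\end{equation*}
which is the kernel of $f_\tau\Theta^\sim$ at time $-t$. So, for every unit vector $a\in\mathbb C^m$:
\begin{equation*}
|a^\top\beta f_\tau(\Lambda)(Y\zeta)(t_0)|\le2\nA{f_\tau a^\top\Theta^\sim}\lesssim\sqrt{N_\tau}.
\end{equation*}
The signal entering $f_\tau G$ in \eqref{eq:split} therefore has Euclidean norm $\lesssim\sqrt{N_\tau}$ at all times. By \eqref{eq:avg}, \eqref{eq:part1} and \eqref{eq:part2}, the second term contributes to $\sum_k\mu_kJ_k$ at most a constant times:
\begin{equation*}
\int_0^\infty\nA{f_\tau\Theta}\sqrt{N_\tau}\,\frac{d\tau}\tau\lesssim\sqrt m\int_0^\infty N_\tau\frac{d\tau}\tau\lesssim n\sqrt m .
\end{equation*}
As $G$ is real, replacing $F_\infty$ and $\check F$ by their real parts preserves $FG=I$ and does not increase any $J_k(GF)$. This proves \eqref{eq:goal}.

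By mixing with the uniform vector, \eqref{eq:goal} extends to all probability vectors at the cost of a factor of two. The function $\sum_k\mu_kJ_k(\Pi)$ is linear in $\mu$ on a compact simplex and convex in $\Pi$ on the convex set $\cP$. The minimax theorem gives:
\begin{equation*}
\inf_{\Pi\in\cP}\max_kJ_k(\Pi)=\sup_\mu\inf_{\Pi\in\cP}\sum_k\mu_kJ_k(\Pi)\lesssim n\sqrt m .
\end{equation*}
Hence some $\Pi\in\cP$ has $\|\Pi\|\lesssim n\sqrt m$.

Fix any positive $\mu$ and write $\Pi=GF$. Combinations of decaying exponentials are dense in $L^1(0,\infty)$, so $F$ is a limit in $\nA\cdot$ of real, rational, stable matrices $\tilde F$. The matrices $\tilde F+(I-\tilde FG)F_0$ are exact left inverses of $G$ and also converge to $F$. We may therefore take $F$ rational.

Finally, apply Lemma~\ref{lem:loop} to the trajectory $(x-z,u-v)$ with $e=\hat x-x$. Its initial state is $-e(0)\in\delta\cS$, and $1+2\|GF\|\le c_0n\sqrt m$ for an absolute constant $c_0$.\hfill\qedsymbol

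\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:safe}:}
By linearity, $r\cS$ is controlled invariant with inputs in $r\cU$. If $x(0)\in(r-\delta)\cS$ and the estimate is $\delta$-consistent, then $z(0)\in r\cS$. Theorem~\ref{thm:track} and convexity give $x\in r\cS+\gamma\delta\cS=\cS$ and $u\in r\cU+\gamma\delta\cU=\cU$.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
The system \eqref{eq:hard} is controllable. The set $\cS$ is convex, symmetric, and compact by weak-$*$ compactness of the inputs. It is contained in $[-1,1]^n$ and contains $\mathbf 1=(1,\dots,1)$. It is controlled invariant, because applying the input in \eqref{eq:hardS} leads to the states represented by the shifts of that input.

The density $\lambda_je^{-\lambda_jt}$ has mass $e^{-0.1}-e^{-10}>0.9$ on $[0.1/\lambda_j,10/\lambda_j)$, and these intervals are disjoint. The support function of $\cS$ at $p\in\R^n$ is therefore:
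\begin{equation*}
\int_0^\infty\Big|\sum_jp_j\lambda_je^{-\lambda_jt}\Big|dt\ge(0.9-0.1)\sum_j|p_j| .
\end{equation*}
Hence $\frac45[-1,1]^n\subseteq\cS$, and Assumption~\ref{as} holds.

Next, $y=x_j-0.01x_{j+1}$ satisfies $\dot y=\lambda_j(y-0.99x_{j+1})$. Along any run with bounded state it follows that:
\begin{equation*}
\begin{split}
x_j(T)={}&0.01\,x_{j+1}(T)\\
&+0.99\int_0^\infty\lambda_je^{-\lambda_jt}x_{j+1}(T+t)\,dt,
\end{split}
\end{equation*}
and so:
\begin{equation}
\sup_{t\ge T}|x_{j+1}(t)|\ge|x_j(T)| .\label{eq:over}
\end{equation}

Put $a=\delta/2$. Take $x^0\in\R^n$ and $T_1\ge0$ such that $x^0+ae^{-\lambda_1T_1}[-1,1]^n\subseteq\cX_0$. For signs $\sigma_j\in\{-1,0,1\}$ and times $T_j\ge T_1$, consider the run with initial state $x_j(0)=x^0_j+\sigma_jae^{-\lambda_jT_j}$ and sampled estimate:
\begin{equation*}
\hat x_j(t_k)=\begin{cases}x_j(t_k)-\sigma_jae^{\lambda_j(t_k-T_j)},&t_k\le T_j,\\x_j(t_k),&t_k>T_j.\end{cases}
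\end{equation*}
The errors at the sampling times lie in $a[-1,1]^n\subseteq\frac58\delta\cS$. By Lemma~\ref{lem:sample}, every such run stays in $\cS$. The estimate on $[0,T_j]$ does not depend on $\sigma_j$, and neither does the input on that interval. Thus changing $\sigma_j$ from $0$ to $\pm1$ adds exactly $\pm a$ to $x_j(T_j)$.

Start with all signs equal to zero, and let $b_0=|x_1(T_1)|$ in that run. Choose $\sigma_1$ so that $|x_1(T_1)|=b_0+a$, and fix $\epsilon>0$. Suppose that $|x_j(T_j)|\ge b_0+j(a-\epsilon)$ in a run with $\sigma_{j+1}=\dots=\sigma_n=0$. That run does not depend on $T_{j+1}$. By \eqref{eq:over}, we can choose $T_{j+1}\ge T_j$ with $|x_{j+1}(T_{j+1})|\ge|x_j(T_j)|-\epsilon$. We then choose $\sigma_{j+1}$ to increase this modulus by $a$. By induction, some run has $|x_n(T_n)|\ge b_0+n(a-\epsilon)$. Since $\cS\subseteq[-1,1]^n$ and $\epsilon$ is arbitrary:
\begin{equation*}
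b_0+n\delta/2\le1 .
\end{equation*}

For the first claim, take $x^0$ in the interior of $\cX_0$ and $T_1$ large. For the second, if $r\ge\delta$, take $x^0=(r-\delta)\mathbf 1$ and $T_1=0$, so that $b_0=r-\delta$. If $r<\delta$, the second claim follows from the first. The input set available to the controller was used only through its compactness, in Lemma~\ref{lem:sample}.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:sharp}:}
Combine Corollary~\ref{cor:safe} with Theorem~\ref{thm:lower}, adding $m-1$ inputs that do not act on \eqref{eq:hard}.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:static}:}
Let $\zeta$ be a vector with $\|\zeta\|\le1$, and let $\xi$ be a trajectory from $E\zeta$ with $\|\xi(t)\|\le1$. By \eqref{eq:key}:
\begin{equation*}
F_0\zeta=\Theta_\infty^\top W^{1/2}\zeta+\int_0^\infty\check\Theta(t)^\top W^{1/2}\xi(t)\,dt .
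\end{equation*}
Lemma~\ref{lem:hankel} gives $|F_0\zeta|\le1+2n$ and $\nA\Theta\le\sqrt m+2n$. By \eqref{eq:avg}, the vector $J(\mu)$ with entries $J_k(GF_0)$ satisfies $\mu^\top J(\mu)\le9n^2$.

Let $\Sigma$ be the set of probability vectors with all entries at least $1/(2L)$. The stabilizing Riccati solution depends continuously on $\mu\in\Sigma$, and hence so does $J(\mu)$. By Brouwer's theorem, the map sending $\mu$ to the Euclidean projection of $\mu+J(\mu)$ onto $\Sigma$ has a fixed point $\mu$. This point maximizes $\mu'\mapsto\mu'^\top J(\mu)$ over $\Sigma$, so $\frac12\max_kJ_k(GF_0)\le9n^2$. Thus $\|GF_0\|\le36n^2$.

For this $\mu$, apply Lemma~\ref{lem:loop} with $F=F_0$, so that $\Psi=-K$. Every solution of:
\begin{equation}
\dot x=A_Kx-BKe,\qquad e(t)\in\delta_0\cS,\label{eq:cl}
\end{equation}
that starts in $\delta_0\cS$ satisfies $\|(x,-K(x+e))\|\le73/80$. Let $\cC_0$ be the closed convex hull of the states these solutions reach. For each signal $e$ the flow of \eqref{eq:cl} is affine, so $\cC_0$ is invariant under \eqref{eq:cl}. The same bound holds for all $x\in\cC_0$ and $e\in\delta_0\cS$. Define:
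\begin{equation*}
h_\cC(x)=\epsilon-\min_{y\in\cC_0}(x-y)^\top P(x-y),\qquad\cC=\{h_\cC\ge0\},
\end{equation*}
with $\epsilon>0$ so small that $\cC\subseteq\cS$ and $-K(\cC+\delta_0\cS)\subseteq\cU$. The set $\cC$ is convex and contains $\delta_0\cS$.

The function $h_\cC$ is $C^1$ with gradient $-2P(x-y)$, where $y$ is the minimizer. The vector $P(x-y)$ is an outer normal of $\cC_0$ at $y$. Invariance gives $(x-y)^\top P(A_Ky-BKe)\le0$ for all $e\in\delta_0\cS$. Since $A_K^\top P+PA_K\preceq-Q$, we obtain:
\begin{equation*}
\dot h_\cC\big(x,-K(x+e)\big)\ge(x-y)^\top Q(x-y).
\end{equation*}
The right side is positive unless $x\in\cC_0$, where $h_\cC=\epsilon$. Hence $\dot h_\cC(x,-K\hat x)+\alpha(h_\cC(x))>0$ for all $x\in\cC$ and $\hat x\in x+\delta_0\cS$, which proves the theorem.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:nonlinear}:}
Suppose a controller is $\delta$-safe from a set $\cX_0$ with an interior point $x^0$, and put $a=\delta/8$. Let $\sigma_j$, for integers $j_0<j\le j_1$, be independent uniform random signs, and set:
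\begin{equation*}
x(0)=x^0+\Big(a\sum_j\sigma_je^{-j},\ 0\Big).
\end{equation*}
Fix $j_0$ so large that $x(0)\in\cX_0$ for all signs and all $j_1$.

At a sampling time $t$, let the estimate be $\tilde x(t)$. Here $\tilde x$ solves \eqref{eq:nl} with the same input, from the initial state with the terms $j\ge t$ deleted. For $t'\le t$ we have $|x_1(t')-\tilde x_1(t')|\le2ae^{t'-t}$. If $x([0,t])\subseteq\cS$, then $|x_1(t')^2-\tilde x_1(t')^2|\le6ae^{t'-t}$, and so $|x_2(t)-\tilde x_2(t)|\le6a$. The error at time $t$ is thus at most $\sqrt{40}\,a<7\delta/8$. By Lemma~\ref{lem:sample}, every run stays in $\cS$.

The input on $[0,j]$ does not depend on $\sigma_j$. For $t\in[j-1,j]$, the state $x_1(t)$ is therefore $a\sigma_je^{t-j}$ plus a term independent of $\sigma_j$. It follows that $\mathbb E\,x_1(t)^2\ge a^2e^{-2}$ on $[j_0,j_1]$. Writing $\vartheta=e^{-\varepsilon(j_1-j_0)}$ and using $x_2(j_0)\ge-1$, we get:
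\begin{equation*}
\mathbb E\,x_2(j_1)\ge-\vartheta+(1-\vartheta)\frac{\delta^2}{64e^2\varepsilon}.
\end{equation*}
Since $64e^2<500$, the right side exceeds $1$ for large $j_1$. This contradicts $x(j_1)\in\cS$.\hfill\qedsymbol

\end{document}
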